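# The Algebraic Degree of Immobile Indices and Optimal Values in Linear Copositive Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Kostyukova, Tchemisova and Dudina gave an optimality criterion and a strong dual for linear copositive problems that need no constraint qualification. Both are built from the vertices of the convex hull of the normalized immobile index set. We study the algebraic degree of these vertices when the data are rational numbers of unrestricted size. For $n$ variables and matrices of order $p$, the degree is at most $(2p+1)^n$. For $p\to\infty$ and $p\le n\le p^2/4$, we construct problems in which it is $p^{(1-o(1))n}$. In these problems the origin is optimal, yet every multiplier matrix admitted by the criterion has an entry of this degree. The same construction shows that the largest degree of an attained optimal value is $p^{(1+o(1))n}$ for $p\le n\le p(p+1)/2$, even under the Slater condition. Thus the worst-case algebraic degree of copositive programming is $p^{(1/2+o(1))p^2}$, whereas that of semidefinite programming is at most $5^{p(p+1)}$.

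**Keywords** Copositive programming · Immobile indices · Optimality conditions · Strong duality · Algebraic degree · Induced matchings

**Mathematics Subject Classification (2020)** 90C25 · 90C34 · 90C46 · 12E25 · 14P10

## 1 Introduction

For an integer $p>1$, let $\mathcal S^p$ be the space of real symmetric matrices of order $p$, and let
$$\mathcal{COP}^p:=\{A\in\mathcal S^p:\ t^\top At\ge0\ \ \forall t\in\mathbb R^p_+\}$$
be the copositive cone. We study the problem
$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{i=1}^nx_iA_i\in\mathcal{COP}^p. \tag{1}$$
We call the problem, or the matrix function $\mathcal A$, *rational* if all its data are rational.

Without the Slater condition, the Karush–Kuhn–Tucker conditions may fail at an optimal solution of (1). Kostyukova, Tchemisova and Dudina [9] repaired this by means of the *immobile indices*, the vectors $t\ge0$ at which $t^\top\mathcal A(x)t$ vanishes for every feasible $x$. The convex hull of the normalized immobile indices is a polytope. Its vertices give an optimality criterion and a regularized dual problem that are valid without a constraint qualification (CQ). Finding these vertices constructively is the first task proposed in [9]. Later work related them to the faces of $\mathcal{COP}^p$ and to facial reduction [6, 7], and produced an extended dual in which they occur only implicitly [8].

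How explicit can such a criterion be made? For rational data, a standard measure is the degree over $\mathbb Q$ of the numbers involved. For semidefinite programming (SDP) with generic data, the degree of the optimal solution was determined in [5, 14]. It is also known that degenerate rational SDP systems may have no rational solution or no rational infeasibility certificate [13, 16]. An SDP constraint of order $p-1$ can be written as a copositive constraint of order $p$, so these examples carry over to (1). They cannot, however, give a degree above $2^{O(p^2)}$ (Remark 1). In the copositive setting, Pfeffer and Samper [15] computed the degrees of boundary components of the completely positive cone of order five. To our knowledge, the growth of the degree with $p$ has not been determined, either for immobile indices or for optimal values.

We show that a Bézout-type upper bound is asymptotically sharp in the exponent. For $p\le n\le p^2/4$, a single vertex can have degree $p^{(1-o(1))n}$. This degree cannot be avoided by a better choice of multipliers, even when the optimal solution to be certified is $x=0$. For optimal values, the same growth holds in the range $p\le n\le p(p+1)/2$. All bounds are in terms of $n$ and $p$ only, and we do not estimate the size of the rational entries.

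The lower bounds rest on two ingredients. The first is a system of $g$ concave inequalities and one linear equation whose locally unique solution has degree at least $g!$. The second is a way of placing about $p^2/(4g)$ such systems, with $g=p^{1-o(1)}$, in overlapping principal submatrices of one matrix of order $p$. For this we use the graphs of Alon, Moitra and Sudakov [1], which are almost complete and yet split into very large induced matchings.

Section 2 recalls the criterion of [9] and proves the upper bound. Section 3 prepares the ingredients, and Section 4 proves the lower bounds. Section 5 gives a small example. Section 6 treats multipliers and dual solutions, and Section 7 lists what remains open.

## 2 Linear Copositive Problems with Rational Data

### 2.1 Immobile Indices and the CQ-Free Optimality Criterion

Let $X\neq\emptyset$ be the feasible set of (1), and let $T:=\{t\in\mathbb R^p_+:\sum_kt_k=1\}$. The normalized immobile index set is
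$$T_{im}:=\{t\in T:\ t^\top\mathcal A(x)t=0\ \ \forall x\in X\}.$$
The Slater condition requires some $\mathcal A(x)$ to be strictly copositive, that is, $t^\top\mathcal A(x)t>0$ on $T$.

By [9, Lemma 1], $\operatorname{conv}T_{im}$ is a polytope, possibly empty. Denote its vertices by $\tau(j)$, $j\in J$, and write $A\bullet B:=\operatorname{trace}(AB)$. By [9, Theorems 2 and 3], a point $x^0\in X$ is optimal if and only if there is a matrix
$$\Omega=\sum_{k\in I}t(k)t(k)^\top+\sum_{j\in J}\big(\tau(j)\lambda(j)^\top+\lambda(j)\tau(j)^\top\big),\qquad t(k),\lambda(j)\in\mathbb R^p_+, \tag{2}$$
with $I$ finite, such that
$$\Omega\bullet A_i=c_i\quad(i=1,\dots,n),\qquad \Omega\bullet\mathcal A(x^0)=0. \tag{3}$$

For a number or vector $v$, put $\deg v:=[\mathbb Q(v):\mathbb Q]$. Among rational problems with $n$ variables and matrices of order $p$, let

- $D_{im}(n,p)$ be the largest degree of a vertex $\tau(j)$ of a feasible problem;
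- $D_{opt}(n,p)$ be the largest degree of an attained optimal value.

### 2.2 An Upper Bound on the Degree

The next lemma uses a perturbation that is standard in real algebraic geometry (see [2]).

**Lemma 1** *Let $V\subset\mathbb R^n$ be the common zero set of finitely many rational polynomials of degree at most $d$, where $d\ge1$, and let $c\in\mathbb Q^n$. If $\hat x$ is a strict local minimizer of $c^\top x$ on $V$, then $\deg\hat x\le(2d+1)^n$. For $c=0$, the hypothesis means that $\hat x$ is isolated in $V$.*

*Proof* Let $F$ be the sum of the squares of the polynomials, and put
$$G_\varepsilon(x):=F(x)+\varepsilon c^\top x+\varepsilon^2\sum_{i=1}^nx_i^{2d+2}.$$
Take a closed ball around $\hat x$ in which $\hat x$ is the only minimizer of $c^\top x$ on $V$. For $\varepsilon>0$, let $x(\varepsilon)$ minimize $G_\varepsilon$ on this ball. Comparison with $\hat x$ gives $F(x(\varepsilon))=O(\varepsilon)$ and $c^\top x(\varepsilon)\le c^\top\hat x+O(\varepsilon)$. Hence $x(\varepsilon)\to\hat x$, and $\nabla G_\varepsilon(x(\varepsilon))=0$ for small $\varepsilon$.

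The equations $\nabla G_\varepsilon=0$ express each $x_i^{2d+1}$ as a polynomial of smaller total degree with coefficients in $\mathbb Q[1/\varepsilon]$. The quotient ring is therefore generated as a $\mathbb Q[1/\varepsilon]$-module by $(2d+1)^n$ monomials. By the Cayley–Hamilton theorem, any rational linear form $\ell(x)$ satisfies in this ring a monic equation of degree $(2d+1)^n$.

Multiply this equation by the least power of $\varepsilon$ that clears denominators, substitute $x(\varepsilon)$, and let $\varepsilon\to0$. We obtain a nonzero rational polynomial of degree at most $(2d+1)^n$ that vanishes at $\ell(\hat x)$. Thus $\hat x$ is algebraic, and it remains to choose $\ell(\hat x)$ to be a primitive element of $\mathbb Q(\hat x)$. $\square$

**Theorem 1** *Let problem (1) be rational, and put $n':=\min\{n,p(p+1)/2\}$.*

1. *If the problem has an optimal solution, then it has one of degree at most $(2p+1)^{n'}$.*
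2. *If it is feasible, then the coordinates of all vertices $\tau(j)$ lie in one number field of degree at most $(2p+1)^{n'}$.*

*Proof* 1. Since an optimal solution exists, $c$ satisfies every linear relation among $A_1,\dots,A_n$. Setting redundant variables to zero changes neither the set of feasible matrices nor the optimal value. So we may assume $n\le p(p+1)/2$.

Let $X_{opt}$ be the convex set of optimal solutions. Choose a subset of the variables that forms a coordinate system on its affine hull. Choose a relative interior point $\hat x$ of $X_{opt}$ at which these variables are rational. Fixing them defines a rational affine subspace $H$ with $H\cap X_{opt}=\{\hat x\}$.

Let $V$ consist of the points $x\in H$ at which every minor of $\mathcal A(x)$ that vanishes at $\hat x$ also vanishes. On $V$ near $\hat x$, all minors have the same signs as at $\hat x$. These signs decide copositivity: by [3], a symmetric matrix fails to be copositive if and only if some principal submatrix has negative determinant and entrywise nonnegative adjugate. Hence $V\subset X$ near $\hat x$, and Lemma 1 applies with $d=p$.

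2. Apply the same argument with $c=0$. Then $\hat x$ is a relative interior point of $X$, so $T_{im}=\{t\in T:t^\top\mathcal A(\hat x)t=0\}$. A vertex $\tau$ with support $S$ belongs to $T_{im}$, and therefore $\mathcal A(\hat x)_{SS}\tau_S=0$. If this kernel had dimension at least two, it would contain a nonzero vector with zero coordinate sum, and $\tau$ would be the midpoint of two points of $T_{im}$. So $\tau$ is the unique solution of a linear system over $\mathbb Q(\hat x)$. $\square$

**Remark 1** For a rational SDP problem of order $p$, an attained optimal value has degree at most $5^{p(p+1)}$. To see this, choose $\hat x$ and $H$ as above. After a simultaneous permutation of rows and columns, $\mathcal A(\hat x)=\hat L\hat L^\top$, where $\hat L$ is lower triangular with positive diagonal and has $\operatorname{rank}\mathcal A(\hat x)$ columns. This factor is locally unique. Hence $(\hat x,\hat L)$ is a strict local minimizer of $c^\top x$ subject to $x\in H$ and $\mathcal A(x)=LL^\top$, with $L$ of the same shape. These are equations of degree at most two in at most $p(p+1)$ unknowns, and Lemma 1 applies. Taking $c=0$ gives the same bound for a field over which the common kernel of all feasible matrices is defined.

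## 3 Auxiliary Constructions

### 3.1 A Concave System with a Solution of Factorial Degree

Write $[q]:=\{1,\dots,q\}$, and let $V\subset[q]$ have $g$ elements. For parameters $b\in\mathbb R^q$ and $\kappa>0$, and unknowns $z=(z_j,\ j\in V)$, put
$$f(a;z):=\kappa+\sum_{j\in V}\frac{z_j-b_j}{z_j-a}.$$
We consider the system
$$f(l;z)=0,\qquad l\in V, \tag{4}$$
and the linear equation
$$(\kappa+1)\sum_{j\in V}z_j=\sum_{j\in V}(\kappa j+b_j). \tag{5}$$
The vector $b$ will be close to a base point $b^0$, and $\kappa$ will depend on a small parameter $\varepsilon>0$. There are two cases.

- **Case I** (for immobile indices): $b^0_j=j+1/4$ and $\kappa=1/\varepsilon$.
- **Case II** (for optimal values): $b^0_j=q+j+1$ and $\kappa=\varepsilon$.

Put $P(a):=\prod_{j\in V}(a-z_j)$ and $W(a):=\prod_{j\in V}(a-j)$. Then
$$P(a)f(a;z)=\kappa P(a)-\sum_{j\in V}(z_j-b_j)\frac{P(a)}{a-z_j} \tag{6}$$
is a polynomial in $a$ of degree $g$ with leading coefficient $\kappa$. Consequently, (4) implies $Pf=\kappa W$.

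**Lemma 2** *In each case there is an analytic function $z_V(b,\varepsilon)$ near $(b^0,0)$, whose Taylor coefficients in $\varepsilon$ lie in $\mathbb Q(b)$, with the following properties. For $(b,\varepsilon)$ close to $(b^0,0)$ and $\varepsilon>0$, the vector $z^*=z_V(b,\varepsilon)$ has distinct components, solves (4), and satisfies*
$$|z^*_j-b_j|<|b_j-l|\qquad\forall j\in V,\ \forall l\in[q]. \tag{7}$$

*In Case I, $z^*$ is an isolated solution of the system formed by (5) and the inequalities $f(l;z)\ge0$, $l\in V$.*

*In Case II, the functions $f(l;\cdot)$, $l\in V$, are concave and strictly increasing in each variable near $z^*$, and their gradients at $z^*$ are linearly independent.*

*Proof* *Case I.* Multiplying the $l$-th equation by $\varepsilon(z_l-l)$ gives
$$z_l-l+\varepsilon(z_l-b_l)+\varepsilon(z_l-l)\sum_{j\ne l}\frac{z_j-b_j}{z_j-l}=0.$$
At $\varepsilon=0$, this system has the solution $z_l=l$ with identity Jacobian. The implicit function theorem gives an isolated analytic solution $z_l=l+\varepsilon(b_l-l)+O(\varepsilon^2)$. Its coefficients lie in $\mathbb Q(b)$ by implicit differentiation. For small $\varepsilon>0$, we have $j<z_j^*<b_j<j+1/2$, which yields (4) and (7).

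The polynomial $Pf-\kappa W$ has degree at most $g-1$. Computing its coefficient of $a^{g-1}$ from (6) and by Lagrange interpolation gives
$$\sum_{j\in V}(\kappa j+b_j)-(\kappa+1)\sum_{j\in V}z_j=\sum_{l\in V}\frac{P(l)}{W'(l)}\,f(l;z). \tag{8}$$
In particular, $z^*$ satisfies (5). For $z$ near $z^*$, every weight
$$\frac{P(l)}{W'(l)}=(l-z_l)\prod_{j\neq l}\frac{l-z_j}{l-j}$$
is negative. So (5) and the inequalities $f(l;z)\ge0$ force (4), and hence $z=z^*$.

*Case II.* At $\varepsilon=0$, system (4) has the solution $z_j=b_j$. Its Jacobian is the nonsingular Cauchy matrix $(1/(b_j-l))_{l,j\in V}$. All claims follow from the implicit function theorem and the formula
$$f(l;z)=\kappa+g-\sum_{j\in V}\frac{b_j-l}{z_j-l},$$
in which $b_j-l>0$ and $z_j-l>0$. $\square$

**Lemma 3** *Let $V_\gamma$, $\gamma\in\Gamma$, be finitely many $g$-element subsets of $[q]$, with repetitions allowed. In each case there are rational $b$ and rational $\varepsilon_\gamma>0$, arbitrarily close to $b^0$ and $0$, such that*
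$$\deg\big(z_{V_\gamma}(b,\varepsilon_\gamma),\ \gamma\in\Gamma\big)\ge(g!)^{|\Gamma|}.$$

*Proof* *Step 1: one system.* Regard $\kappa$ and $b_V=(b_j,\ j\in V)$ as indeterminates. Let $z$ be a solution of (4) with distinct components in some extension field. Evaluating $Pf=\kappa W$ at $a=z_j$ gives
$$b_j=z_j+\kappa\,\frac{W(z_j)}{P'(z_j)},\qquad j\in V. \tag{9}$$
Thus $\mathbb Q(\kappa,z)$ contains $\mathbb Q(\kappa,b_V)$. Comparing transcendence degrees shows that $\kappa$ and the $z_j$ are algebraically independent and that the extension is finite. If $z'$ is another such solution, then $z\mapsto z'$ defines an isomorphism $\mathbb Q(\kappa,z)\to\mathbb Q(\kappa,z')$. By (9), it fixes $\mathbb Q(\kappa,b_V)$.

For a permutation $\sigma$ of $V$, multiply the $l$-th equation of (4) by $(z_{\sigma(l)}-l)/\kappa$. As in Lemma 2, we obtain a solution in $\mathbb Q(b_V)[[1/\kappa]]$ with
$$z_{\sigma(l)}=l+(b_{\sigma(l)}-l)/\kappa+\cdots.$$
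This gives $g!$ distinct embeddings of $\mathbb Q(\kappa,z)$ into $\mathbb Q(b_V)((1/\kappa))$ over $\mathbb Q(\kappa,b_V)$. Hence the extension has degree at least $g!$. The conclusion holds for every solution with distinct components, so it covers both cases.

*Step 2: independence.* Put $F_0:=\mathbb Q(b)$ and regard the $\varepsilon_\gamma$ as further indeterminates. The field
$$F_\gamma:=F_0\big(\varepsilon_\gamma,z_{V_\gamma}(b,\varepsilon_\gamma)\big)\subset F_0((\varepsilon_\gamma))$$
has degree at least $g!$ over $F_0(\varepsilon_\gamma)$, since adjoining the unused indeterminates $b_j$ does not change the degree.

The multiplication map from the tensor product of the fields $F_0((\varepsilon_\gamma))$ over $F_0$ to the fraction field of $F_0[[\varepsilon_\gamma,\ \gamma\in\Gamma]]$ is injective. This is seen by comparing coefficients in one variable at a time. Therefore products of bases of the extensions $F_\gamma/F_0(\varepsilon_\gamma)$ are linearly independent over $\bigotimes_\gamma F_0(\varepsilon_\gamma)$, and so over its fraction field $\mathbb Q(b,\varepsilon)$, where $\varepsilon=(\varepsilon_\gamma)$. The compositum of the $F_\gamma$ thus has degree $\Delta\ge(g!)^{|\Gamma|}$ over $\mathbb Q(b,\varepsilon)$.

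*Step 3: specialization.* Choose a primitive element $\varphi$ of the compositum that is a rational linear combination of the components of the $z_{V_\gamma}$. Let $H(b,\varepsilon;Y)$ be its minimal polynomial with denominators cleared. The identity $H(b,\varepsilon;\varphi)=0$ holds for the Taylor series in $\varepsilon$, and hence for the analytic functions.

By Hilbert's irreducibility theorem, the rational points $(b,\varepsilon)$ at which $H$ remains irreducible of degree $\Delta$ are dense in the Euclidean topology (see [11, Chap. 9]). Choose such a point near $(b^0,0)$ with all $\varepsilon_\gamma>0$. $\square$

The right-hand side of (9) is a Weierstrass–Durand–Kerner root-finding step [10] with step size $-\kappa$. The count $g!$ parallels the one for the additive inverse eigenvalue problem [4]. What matters here in addition is identity (8), which turns inequalities into equations.

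### 3.2 Large Induced Matchings

The next lemma is due to Alon, Moitra and Sudakov [1, Sect. 2.1]. We include a short proof, using their graph, of the exact form that we need.

**Lemma 4** *For every $\delta\in(0,1)$ there is an integer $C>1$ such that the following holds for all sufficiently large powers $q$ of $C$. There are an integer $g$ with $q^{1-\delta}\le g\le q$ and a family $\mathcal M$ of matchings on $[q]$ such that*

1. *each $\mu\in\mathcal M$ covers a set $V_\mu$ of exactly $g$ vertices;*
2. *no edge of another matching in $\mathcal M$ has both ends in $V_\mu$;*
3. $(1-\delta)q^2\le g|\mathcal M|\le q^2$.

*Proof* Take $C$ with $C^\delta\ge48$, let $q=C^k$, and identify $[q]$ with $[C]^k$. The mean of $\|i-j\|^2$ over all ordered pairs is $M=k(C^2-1)/6>k$, and the variance is at most $kC^4$. Join $i$ and $j$ if $\big|\|i-j\|^2-M\big|\le k$. By Chebyshev's inequality, at least $(1-C^4/k)q^2$ ordered pairs are joined.

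Group the edges $\{i,j\}$ by the sum $i+j$. There are at most $2^kq$ groups, and distinct edges of a group are disjoint. Suppose that $\{i,j\}$ and $\{i',j'\}$ lie in one group and that $i$ is joined to $j'$. The parallelogram identity
$$\|i-j\|^2+\|i'-j'\|^2=2\|i-j'\|^2+2\|i-i'\|^2$$
gives $\|i-i'\|^2\le2k$. The number of $w\in\mathbb Z^k$ with $\|w\|^2\le2k$ is at most $\sum_{w\in\mathbb Z^k}2^{2k-\|w\|_1}=12^k$. So each edge is joined to fewer than $2\cdot12^k$ other edges of its group. Greedy colouring splits the edge set into at most $2\cdot24^kq$ induced matchings.

Put $g:=2\lfloor q/48^k\rfloor$, so that $q^{1-\delta}\le g\le q$. Cut each matching into pieces of $g/2$ edges and discard the remainders. At most $2q^2/2^k$ edges are lost, so the pieces have the required properties for large $k$. $\square$

### 3.3 Combining Many Constraints into One Copositive Constraint

Let $\xi\in\mathbb R^N$, and let $N_f$ of its coordinates be declared *free*. Let $L_1,L_2,L_3$ be disjoint nonempty finite sets of *labels*. Each label *forbids* some set of coordinates. For $\nu=(\nu_1,\nu_2,\nu_3)\in L_1\times L_2\times L_3$, let $C_\nu$ be the cone of vectors $\xi$ whose non-free coordinates are nonnegative and which vanish on every coordinate forbidden by $\nu_1$, $\nu_2$ or $\nu_3$.

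Let $\Phi(x;\xi)$ be a quadratic form in $\xi$ whose coefficients are rational affine functions of $x$. With $[\,\cdot\,]$ denoting the indicator of a condition, put
$$\Phi_\nu(x;\xi):=\Phi(x;\xi)+\sum_{k=1}^R[\nu_1\in E_k]\,[\nu_3\in E'_k]\,\psi_k\,\ell_k(\xi)^2. \tag{10}$$
Here $E_k\subset L_1$, $E'_k\subset L_3$, $\psi_k\in\mathbb Q\setminus\{0\}$, and the $\ell_k$ are rational linear forms. We call the added terms *switched squares*. Define the convex set
$$Y:=\{x:\ \Phi_\nu(x;\xi)\ge0\ \ \forall\xi\in C_\nu,\ \forall\nu\}.$$

**Lemma 5** *For every finite set $Y_0\subset Y$ there is a rational affine matrix function $\mathcal B(x)$ of order at most $N+N_f+4R+|L_1|+|L_2|+|L_3|$ such that*
$$Y_0\subset\{x:\ \mathcal B(x)\text{ is copositive}\}\subset Y.$$
*Moreover, $\mathcal B(x)$ is strictly copositive at each $x\in Y_0$ for which every $\Phi_\nu(x;\cdot)$ is positive on $C_\nu\setminus\{0\}$.*

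*Proof* We first remove the switched squares. The identity
$$[\nu_1\in E][\nu_3\in E']=1-[\nu_1\notin E]-[\nu_1\in E][\nu_3\notin E']$$
replaces a square with $\psi_k>0$ by a term of $\Phi$ and two switched squares with negative coefficients. For each switched square with $\psi_k<0$, introduce a free coordinate $e_k$, forbidden by the labels in $L_1\setminus E_k$ and $L_3\setminus E_k'$. Replace the square by the term $|\psi_k|(e_k^2-2e_k\ell_k(\xi))$. On the enlarged cone $C_\nu$, the new form equals $\Phi_\nu+\sum|\psi_k|(e_k-\ell_k(\xi))^2$, where the sum is over the $e_k$ that are not forbidden.

Next, write each free coordinate as a difference of two nonnegative ones, forbidden by the same labels, and add their product to the form. Both steps preserve $Y$ and preserve positivity on $C_\nu\setminus\{0\}$. We are left with a single form $\xi^\top B(x)\xi$ in at most $N+N_f+4R$ nonnegative coordinates.

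Introduce a coordinate $s_a\ge0$ for each label $a$, and write $|\xi|$ for the sum of the coordinates of $\xi$. Let $\mathcal B(x)$ be the matrix of the form $\xi^\top B(x)\xi+K_0\,G(\xi,s)$, where
$$G(\xi,s):=\sum_{i=1}^3\Big(|\xi|-\sum_{a\in L_i}s_a\Big)^2+\sum_a\ \sum_{k\text{ forbidden by }a}s_a\xi_k .$$
For $\xi\in C_\nu$, we get $G=0$ by setting $s_a=|\xi|$ for $a\in\{\nu_1,\nu_2,\nu_3\}$ and $s_a=0$ otherwise. This proves the second inclusion.

Now let $x\in Y_0$. Let $\beta$ bound the absolute values of the entries of $B$ on $Y_0$, and put $L:=\max_i|L_i|$. If $\sum_{a\in L_i}s_a<|\xi|/2$ for some $i$, then
$$G\ge|\xi|^2/4,\qquad \xi^\top B(x)\xi\ge-\beta|\xi|^2.$$
Otherwise choose $\nu_i\in L_i$ with $s_{\nu_i}\ge|\xi|/(2L)$ for each $i$. Write $\xi=\xi'+\xi''$, where $\xi'\in C_\nu$ and $\xi''$ is supported on the coordinates forbidden by these three labels. Then
$$G\ge\frac{|\xi||\xi''|}{2L},\qquad \xi^\top B(x)\xi\ge\xi'^\top B(x)\xi'-2\beta|\xi||\xi''|\ge-2\beta|\xi||\xi''|.$$
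In both situations $\xi^\top B(x)\xi+4\beta L\,G\ge0$. So any rational $K_0>4\beta L$ makes $\mathcal B(x)$ copositive.

With this choice, a nonzero nonnegative zero $(\xi,s)$ of $\mathcal B(x)$ has $G=0$. Then $\xi\ne0$, $\xi$ lies in some $C_\nu$, and $\xi^\top B(x)\xi=0$. This proves the last claim. $\square$

## 4 Lower Bounds on the Algebraic Degree

### 4.1 The Main Construction

Put $\Sigma:=\{1,-1\}$ in Case I and $\Sigma:=\{1\}$ in Case II.

**Proposition 1** *Let $0<\delta<1/10$, let $p$ be sufficiently large in terms of $\delta$, and let $p\le n\le p(p+1)/(2|\Sigma|)$. There are a rational affine matrix function $\mathcal B(x)$, of order at most $p-3$ and in at most $n-2$ variables, and a point $x^*$ such that $\mathcal B(x^*)$ is copositive and $p^{(1-8\delta)n}\le\deg x^*<\infty$. They have the following further properties.*

*In Case I, $x^*$ is the only point at which $\mathcal B$ is copositive, and there are rational linear forms $\theta(x)$ and $\zeta(x)$ with*
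$$\theta(x^*)>0,\qquad\zeta(x^*)=\theta(x^*)^2,\qquad\mathbb Q(\theta(x^*))=\mathbb Q(x^*).$$

*In Case II, $\mathcal B$ satisfies the Slater condition, and $x^*$ minimizes $c^\top x$ subject to the copositivity of $\mathcal B(x)$ for all $c$ in a nonempty open set.*

*Proof* We place one copy of system (4) on each matching of Lemma 4 and on each pair of blocks of coordinates. A triple of labels will select a pair of blocks, a matching, and one inequality $f(l;z)\ge0$.

*Step 1: parameters.* Take $C$ from Lemma 4, and let $q$ be the largest power of $C$ with $q\le p^{1-2\delta}$. Let $g$ and $\mathcal M$ be as in that lemma. For $j\in V_\mu$, denote by $\mu(j)$ the partner of $j$ in $\mu$. Put
$$m:=\Big\lfloor\frac{(1-\delta)p}{|\Sigma|q}\Big\rfloor,\qquad \Pi:=\{(\alpha,\beta,\sigma):\ 0\le\alpha<\beta<m,\ \sigma\in\Sigma\},$$
where $\alpha$ and $\beta$ are integers. For large $p$,
$$|\mathcal M|\le p^{1-\delta},\qquad|\Pi|=O(p^{4\delta}),\qquad g|\Pi||\mathcal M|\ge\big((1-\delta)^3-o(1)\big)\frac{p^2}{2|\Sigma|}\ge(1-4\delta)n. \tag{11}$$

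Choose $\Gamma\subset\Pi\times\mathcal M$ as large as possible subject to $(g+1)|\Gamma|\le n-2$. Since $g\to\infty$ and $g=o(n)$, it follows from (11) that $g|\Gamma|\ge(1-4\delta)n$.

Apply Lemma 3 with $V_\gamma:=V_\mu$ for $\gamma=(\pi,\mu)\in\Gamma$. We obtain rational $b$ and $\kappa_\gamma$, and solutions $z^{\gamma*}$ with the properties in Lemma 2. Since $g/e\ge p^{1-4\delta}$ for large $p$, the number field $F$ generated by these solutions satisfies
$$[F:\mathbb Q]\ge(g/e)^{g|\Gamma|}\ge p^{(1-8\delta)n}. \tag{12}$$
We write $f_\gamma$ for the function $f$ with data $V_\gamma$, $b$ and $\kappa_\gamma$.

*Step 2: decision variables.* For $\gamma\in\Gamma$, introduce variables $y^\gamma_j$, $j\in V_\gamma$, and put $z^\gamma_j:=b_j+y^\gamma_j$. In Case I, eliminate one of them by (5) and add two variables $\theta_\gamma,\zeta_\gamma$. The resulting vector $x$ has at most $(g+1)|\Gamma|\le n-2$ components.

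For $\gamma=(\pi,\mu)\notin\Gamma$, put $V_\gamma:=V_\mu$, $y^\gamma:=0$, $\theta_\gamma:=\zeta_\gamma:=0$ and $\kappa_\gamma:=1$. Then $f_\gamma(l;z^\gamma)=1$ for all $l\in[q]$.

*Step 3: coordinates and labels.* The vector $\xi$ consists of

- nonnegative blocks $\xi^{\alpha,\sigma}\in\mathbb R^q$, for $0\le\alpha<m$ and $\sigma\in\Sigma$;
- nonnegative scalars $w_\pi$, $\pi\in\Pi$, and $w_\mu$, $\mu\in\mathcal M$;
- in Case I, free scalars $r_\mu,r'_\mu$, $\mu\in\mathcal M$.

Put
$$u^\alpha:=\sum_{\sigma\in\Sigma}\sigma\,\xi^{\alpha,\sigma},\qquad\omega:=\sum_\pi w_\pi+\sum_\mu w_\mu,\qquad\eta:=\sum_\pi w_\pi-\sum_\mu w_\mu .$$
For $\pi=(\alpha,\beta,\sigma)$, write $u^\pi:=u^\alpha$ and $v^\pi:=\xi^{\beta,\sigma}$. The label sets are $L_1=\Pi$, $L_2=\mathcal M$ and $L_3=[q]$.

- The label $\pi=(\alpha,\beta,\sigma)$ forbids every $w_{\pi'}$ with $\pi'\ne\pi$. It also forbids all blocks except $\xi^{\beta,\sigma}$ and $\xi^{\alpha,\sigma'}$, $\sigma'\in\Sigma$.
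- The label $\mu$ forbids the positions $j\notin V_\mu$ in every block. It also forbids $w_{\mu'},r_{\mu'},r'_{\mu'}$ for $\mu'\neq\mu$.
- The label $l$ forbids $w_\mu$ whenever $l\notin V_\mu$. It also forbids $r_\mu,r'_\mu$ whenever $l\ne\min V_\mu$.

*Step 4: the forms.* Define
$$\Phi:=\sum_{\gamma=(\pi,\mu)\in\Pi\times\mathcal M}\Big(2\sum_{j\in V_\mu}y^\gamma_j\,u^\pi_j\,v^\pi_{\mu(j)}+8(\kappa_\gamma+g)\,w_\pi w_\mu\Big)+K\eta^2+\Theta. \tag{13}$$
In Case II, $\Theta:=0$. In Case I,
$$\Theta:=\sum_\mu\Big(2r_\mu\Big(\Lambda-2\sum_\pi\theta_{(\pi,\mu)}w_\pi\Big)+2r'_\mu\Big(\theta(x)\Lambda-2\sum_\pi\zeta_{(\pi,\mu)}w_\pi\Big)+K\big(r_\mu^2+(r_\mu')^2\big)\Big),$$
where
$$\Lambda:=\sum_\alpha(\lambda^\alpha)^\top u^\alpha,\qquad\theta(x):=\sum_{\gamma\in\Gamma}\varrho_\gamma\theta_\gamma,\qquad\zeta(x):=\sum_{\gamma\in\Gamma}\varrho_\gamma\zeta_\gamma .$$
The rational constants $\lambda^\alpha\in\mathbb Q^q$, $\varrho_\gamma$ and $K$ are chosen below, in this order.

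On the cone $C_\nu$ with $\nu=(\pi,\mu,l)$, we want the switched squares to add up to
$$\sum_{j=1}^q\Big((b_j-l)^2(u^\pi_j)^2-2(b_j-l)u^\pi_j\omega+(v^\pi_j)^2-2v^\pi_j\omega\Big). \tag{14}$$
For a binary position $k$, let $U^k$ be the sum of the $u^\alpha$ over all $\alpha$ with $k$-th digit $0$. Let $V^k$ be the sum of the $\xi^{\beta,\sigma}$ over all $\sigma$ and all $\beta$ with $k$-th digit $1$. For $\pi=(\alpha,\beta,\sigma)$, let $k(\pi)$ be the highest position at which $\alpha$ and $\beta$ differ. Then $U^{k(\pi)}=u^\pi$ and $V^{k(\pi)}=v^\pi$ on $C_\nu$.

Thus (14) equals $\Psi^k_0+l\Psi^k_1+l^2\Psi^k_2$ with $k=k(\pi)$, where the $\Psi^k_i$ are fixed rational quadratic forms in $(U^k,V^k,\omega)$. Each of them is a rational combination of at most $2q+1$ squares. Expanding $l$ and $l^2$ in binary represents (14) in the form (10) with $R=O(q\log^2p)$ switched squares.

*Step 5: the form on one cone.* Fix $\nu=(\pi,\mu,l)$ with $\pi=(\alpha,\beta,\sigma)$, and let $\gamma=(\pi,\mu)$. On $C_\nu$, only the term with index $\gamma$ survives in the sum in (13). Indeed, let $\pi'=(\alpha',\beta',\sigma')$ and suppose $u^{\pi'}_jv^{\pi'}_{\mu'(j)}\ne0$. Then $\alpha',\beta'\in\{\alpha,\beta\}$. Since $\alpha'<\beta'$, we get $\alpha'=\alpha$ and $\beta'=\beta$, and then $\sigma'=\sigma$. Also $j,\mu'(j)\in V_\mu$, so $\mu'=\mu$ by Lemma 4.

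Write $u=u^\pi$, $v=v^\pi$, $y=y^\gamma$ and $d_j:=b_j-l$. For $j\in V_\mu$ with $d_j+y_j\ne0$, put
$$\bar u_j:=\frac1{d_j+y_j},\qquad\bar v_{\mu(j)}:=\frac{d_j}{d_j+y_j},\qquad H_j(a,a'):=d_j^2a^2+2y_jaa'+(a')^2 .$$
Direct expansion gives
$$H_j(a,a')-2\omega(d_ja+a')=H_j\big(a-\omega\bar u_j,\ a'-\omega\bar v_{\mu(j)}\big)+2\omega^2\Big(\frac{y_j}{d_j+y_j}-1\Big).$$
Since $4w_\pi w_\mu=\omega^2-\eta^2$ on $C_\nu$, we obtain
$$\Phi_\nu=\sum_{j\in V_\mu}H_j\big(u_j-\omega\bar u_j,\ v_{\mu(j)}-\omega\bar v_{\mu(j)}\big)+2f_\gamma(l;z^\gamma)\,\omega^2+(K-2\kappa_\gamma-2g)\,\eta^2+\Theta. \tag{15}$$
If $l\notin V_\mu$, then $\eta=\omega$ on $C_\nu$. The term $\Theta$ vanishes on $C_\nu$ unless we are in Case I and $l=\min V_\mu$. In that event,
$$\Theta=2r_\mu\big(\Lambda-\theta_\gamma(\omega+\eta)\big)+2r'_\mu\big(\theta(x)\Lambda-\zeta_\gamma(\omega+\eta)\big)+K\big(r_\mu^2+(r_\mu')^2\big), \tag{16}$$
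with $\Lambda=(\lambda^\alpha)^\top u+\sigma(\lambda^\beta)^\top v$.

*Step 6: the point $x^*$.* Its $y$-components are given by $z^\gamma=z^{\gamma*}$. In Case I, let $\theta^*_\gamma$ be the value of $\Lambda$ at $(u,v)=(\bar u,\bar v)$, computed for $z^{\gamma*}$ and $l=\min V_\gamma$.

The numbers $\bar u_j=1/(z^{\gamma*}_j-l)$ generate $\mathbb Q(z^{\gamma*})$. So the rational vectors $(\lambda^\alpha)$ for which $\theta_\gamma^*$ lies in a given proper subfield form a proper subspace. There are finitely many subfields and finitely many $\gamma$. Hence we can choose $(\lambda^\alpha)$ such that $\mathbb Q(\theta^*_\gamma)=\mathbb Q(z^{\gamma*})$ for every $\gamma\in\Gamma$.

Next choose the $\varrho_\gamma$ such that $\theta^*:=\sum_\gamma\varrho_\gamma\theta_\gamma^*$ is a positive primitive element of $F$, and put $\zeta^*_\gamma:=\theta^*\theta^*_\gamma$. Then $\theta(x^*)=\theta^*$ and $\zeta(x^*)=(\theta^*)^2$. In both cases $\mathbb Q(x^*)=F$, so (12) gives the claimed degree.

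We show that $x^*\in Y$ for large $K$. By (7), all forms $H_j$ are positive definite at $x^*$.

- If $l\notin V_\mu$, then $\eta=\omega$ and $\Theta=0$. So (15) is positive definite in $(u,v,\omega)$ for large $K$.
- If $l\in V_\mu$ and $\gamma\notin\Gamma$, then $f_\gamma=1$. So (15) is positive definite for large $K$.
- If $l\in V_\mu$ and $\gamma\in\Gamma$, then $f_\gamma=0$. The sum of the $H_j$-terms and $\eta^2$ is positive semidefinite in $(u,v,\omega,\eta)$, with kernel spanned by $(\bar u,\bar v,1,0)$. When (16) is present, the two linear forms multiplying $r_\mu$ and $r'_\mu$ vanish on this kernel. So (15) is positive semidefinite for large $K$.

In Case II, let $x'$ be obtained from $x^*$ by increasing all components slightly. Then (7) persists, and $f_\gamma(l;z^\gamma)>0$ for all $l\in V_\gamma$. For large $K$, every $\Phi_\nu(x';\cdot)$ is therefore positive on $C_\nu\setminus\{0\}$. Fix a rational $K$ that meets all these requirements.

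*Step 7: the set $Y$ near $x^*$.* Let $x\in Y$ be close to $x^*$, and let $\gamma=(\pi,\mu)\in\Gamma$ and $l\in V_\mu$. The cone $C_\nu$ contains a vector with $u=\bar u$, $v=\bar v$, $w_\pi=w_\mu=1/2$ and all free coordinates zero. Indeed, $\bar v>0$ on $V_\mu$ by (7). In Case II also $\bar u>0$ on $V_\mu$, while in Case I the components of $u$ may have either sign. Substituting this vector into (15) gives
$$f_\gamma(l;z^\gamma)\ge0\qquad\forall\gamma\in\Gamma,\ \forall l\in V_\gamma. \tag{17}$$

In Case I, Lemma 2 now gives $z^\gamma=z^{\gamma*}$. Take the same vector for $l=\min V_\mu$, and let $r_\mu$ or $r'_\mu$ be small and of either sign. By (15) and (16), $\theta_\gamma=\theta_\gamma^*$ and $\zeta_\gamma=\theta(x)\theta^*_\gamma$ for every $\gamma\in\Gamma$. Hence $x=x^*$. Since $Y$ is convex, $Y=\{x^*\}$.

In Case II, concavity and (17) show that the gradient of each $f_\gamma(l;\cdot)$ at $x^*$ has nonnegative inner product with $x-x^*$. These gradients form a basis, so their combinations $c$ with positive coefficients form an open set. For each such $c$, the point $x^*$ minimizes $c^\top x$ on $Y$ locally, and hence globally.

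*Step 8: the matrix function.* Apply Lemma 5 with $Y_0=\{x^*\}$ in Case I and $Y_0=\{x^*,x'\}$ in Case II. By (11), the order of $\mathcal B$ is at most
$$|\Sigma|mq+O\big(|\Pi|+|\mathcal M|+q\log^2p\big)\le(1-\delta)p+o(p)\le p-3 .$$
All remaining claims follow from Steps 6 and 7. $\square$

### 4.2 Immobile Indices and Optimal Values

**Theorem 2** *For every $\epsilon\in(0,1)$ there is $p_0$ with the following property. If $p\ge p_0$ and $p\le n\le p^2/4$, then there is a rational problem (1) with $A_0=0$ and with optimal solution $x^0=0$ for which*
$$\tau=\frac1{1+\theta^*}\,(1,\theta^*,0,\dots,0)^\top$$
*is a vertex of $\operatorname{conv}T_{im}$, where $\theta^*>0$ is algebraic and $\deg\theta^*\ge p^{(1-\epsilon)n}$.*

*Proof* Apply Case I of Proposition 1 with $\delta=\epsilon/10$. Write $\mathcal B(x)=B_0+\sum_ix_iB_i$ and $\theta^*=\theta(x^*)$. Add two variables $h$ and $\chi$, and consider the problem of minimizing $2\chi$ subject to the copositivity of
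$$\mathcal A(x,h,\chi):=\begin{pmatrix}\zeta(x)&-\theta(x)&\chi-\theta(x)\\-\theta(x)&h&h\\\chi-\theta(x)&h&2h\end{pmatrix}\oplus\Big(hB_0+\sum_ix_iB_i\Big)\oplus hI. \tag{18}$$
The last block brings the order to $p$. Variables with zero matrices and zero cost bring the number of variables to $n$, and we omit them from the notation.

A block diagonal matrix is copositive exactly when its blocks are, so feasibility implies $h\ge0$. If $h>0$, the second block gives $x=hx^*$. If $h=0$, then $\mathcal B(x^*+x)$ is copositive, so $x=0$. Thus $x=hx^*$ in either event, and the quadratic form of the first block is
$$h\big((t_2-\theta^*t_1+t_3)^2+t_3^2\big)+2\chi\,t_1t_3. \tag{19}$$
This form is copositive when $\chi\ge0$. Taking $t_1=1$, $t_2=\theta^*$ and a small $t_3>0$ shows that $\chi\ge0$ is also necessary. Hence
$$X=\{(hx^*,h,\chi):\ h\ge0,\ \chi\ge0\},$$
and the origin is optimal.

By (19), $\tau$ is the only point of $T_{im}$ with support in $\{1,2\}$. The points of $T$ with such support form a face of $T$. Therefore $\tau$ is a vertex of $\operatorname{conv}T_{im}$. $\square$

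**Theorem 3** *For every $\epsilon\in(0,1)$ there is $p_0$ with the following property. If $p\ge p_0$ and $p\le n\le p(p+1)/2$, then there is a rational problem (1) satisfying the Slater condition whose optimal value is attained and has degree at least $p^{(1-\epsilon)n}$.*

*Proof* Apply Case II of Proposition 1 with $\delta=\epsilon/10$. The rational vectors $c$ for which $c^\top x^*$ fails to generate $\mathbb Q(x^*)$ lie in finitely many proper subspaces. Choose a rational $c$ outside them and inside the open set given by the proposition. Then add an identity block and dummy variables to reach the prescribed dimensions. $\square$

Theorems 1–3 together give the following.

**Corollary 1** *As $p\to\infty$, uniformly in the stated ranges of $n$,*
$$D_{im}(n,p)=p^{(1+o(1))n}\quad\text{for }p\le n\le p^2/4,$$
$$D_{opt}(n,p)=p^{(1+o(1))n}\quad\text{for }p\le n\le p(p+1)/2.$$
*With no restriction on the number of variables,*
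$$p^{(1/4-o(1))p^2}\le\max_nD_{im}(n,p)\le p^{(1/2+o(1))p^2},\qquad\max_nD_{opt}(n,p)=p^{(1/2+o(1))p^2}.$$

## 5 Example

We illustrate identity (8) with $g=2$, using numbers chosen for hand calculation. Take the nodes $0$ and $3$ in place of $V$, the corresponding values $1$ and $4$ of $b$, and $\kappa=1$. By (5), the two unknowns can be written as $x$ and $4-x$. The inequalities $f\ge0$ at the two nodes become
$$\frac1x+\frac4{4-x}\le3,\qquad\frac2{3-x}+\frac1{1-x}\le3. \tag{20}$$
Consider problem (1) with $n=1$, $p=6$ and
$$\mathcal A(x)=\begin{pmatrix}3&-1&-2\\-1&x&0\\-2&0&4-x\end{pmatrix}\oplus\begin{pmatrix}3&-2&-1\\-2&6-2x&0\\-1&0&1-x\end{pmatrix}.$$
The off-diagonal entries are nonpositive, so copositivity is the same as positive semidefiniteness. By Schur complements, it is equivalent to $0<x<1$ together with (20).

On this interval, the first inequality in (20) reads $3x^2-9x+4\le0$, and the second reads $3x^2-9x+4\ge0$. The only feasible point is therefore $x^*=(9-\sqrt{33})/6$. The set $T_{im}$ is a segment whose endpoints have degree two and are proportional to
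$$\Big(1,\ \frac1{x^*},\ \frac2{4-x^*},\ 0,\ 0,\ 0\Big)^\top,\qquad\Big(0,\ 0,\ 0,\ 1,\ \frac1{3-x^*},\ \frac1{1-x^*}\Big)^\top .$$

For general $g$, this block diagonal encoding needs order $g(g+1)$ for each factor $g!$. It would give a lower bound that is only exponential in $p$. The exponent of order $p^2\log p$ in Corollary 1 comes from letting the blocks overlap.

## 6 Dual Formulations: the Degree of the Multipliers

Theorem 2 leaves open whether optimality can be certified without using the complicated vertex. We now rule this out for criterion (2)–(3) and for the associated dual problems.

The regularized dual problem of [9] is
$$\max_W\ (-W\bullet A_0)\quad\text{s.t.}\quad W\bullet A_i=c_i\ \ (i=1,\dots,n),\qquad W\in\mathcal K^*, \tag{21}$$
where $\mathcal K:=\{D\in\mathcal{COP}^p:D\tau(j)\ge0\ \forall j\in J\}$ and the star denotes the dual cone in $\mathcal S^p$. Every matrix $\Omega$ satisfying (2) and (3) is feasible in (21).

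Let $\mathcal F$ be the smallest face of $\mathcal{COP}^p$ that contains $\mathcal A(X)$. The copositive matrices whose forms vanish at all $\tau(j)$ constitute a face containing $\mathcal A(X)$. This face lies in $\mathcal K$, because a nonnegative zero $\tau$ of a copositive matrix $D$ satisfies $D\tau\ge0$. Hence $\mathcal K^*\subset\mathcal F^*$.

**Theorem 4** *In the problems constructed in Theorem 2, every $W\in\mathcal F^*$ with $W\bullet A_i=c_i$, $i=1,\dots,n$, has $W_{23}=\theta^*$. In particular, an entry of degree at least $p^{(1-\epsilon)n}$ occurs in every matrix $\Omega$ satisfying (2) and (3) at $x^0=0$, and in every feasible solution of (21).*

*Proof* The equation for the variable $\chi$ gives $W_{13}=1$. Put $\bar A:=\mathcal A(x^*,1,0)$. Since $A_0=0$ and the objective vanishes at $(x^*,1,0)$, we have $W\bullet\bar A=0$.

Let $D$ be the matrix of the form $2t_3e$, where $e:=t_2-\theta^*t_1$. By (19), the first block of $\bar A\pm D/3$ has the quadratic form
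$$e^2+2\big(1\pm\tfrac13\big)e\,t_3+2t_3^2,$$
which is positive semidefinite. So both matrices $\bar A\pm D/3$ are copositive. Their midpoint lies in the face $\mathcal F$, and therefore both lie in $\mathcal F$. It follows that $\pm W\bullet D\ge0$, that is, $W_{23}=\theta^*W_{13}=\theta^*$. $\square$

The theorem also covers the dual obtained by facial reduction, in which $\mathcal K^*$ is replaced by $\mathcal F^*$. It covers the extended dual of [8] as well. The proof of weak duality there shows that the symmetric part of the final multiplier has the form (2), with arbitrary immobile indices in place of the vertices, so it lies in $\mathcal F^*$.

## 7 Conclusions and the Future Work

The CQ-free criterion of [9] uses finitely many immobile indices, and for rational data they can be written over one number field. For $p\le n\le p^2/4$, the worst-case degree of this field is $p^{(1+o(1))n}$. The lower bound is attained by a single vertex and by a single entry of every admissible multiplier matrix. Thus no choice of indices or multipliers makes the criterion rational, or brings its degree down to the $2^{O(p^2)}$ bound of Remark 1. These results concern exact algebraic representation and say nothing about the cost of numerical approximation.

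Two questions remain open.

- With $n$ unrestricted, the constant in the exponent for immobile indices lies between $1/4$ and $1/2$. Our construction loses a factor of two because each variable in Case I occupies two off-diagonal positions, one for each sign. Is this loss necessary?
- We used Hilbert's theorem without quantitative estimates. It would be useful to have explicit examples whose entries have bit size polynomial in $p$.
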